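# NEWTON'S METHOD FOR TAME PROBLEMS WITH EQUALITY CONSTRAINTS: SHARP RATES UNDER LOSS OF DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Tapia's local convergence theorem to problems whose linearization is solvable only with a loss of derivatives, subject to tame estimates. The unmodified Newton method remains quadratically convergent if the tame constants and the norms of the initial error satisfy $\sum 2^{-k}\log w_k<\infty$. If the scale of spaces has smoothing operators, a smoothed method is quadratic when these quantities and the smoothing constants satisfy $\sum 2^{-k}\log\log w_k<\infty$. Under finite smoothness exceeding the loss, its order is a generalized Fibonacci number. The first condition is sharp for Newton's method. The second condition and the order are optimal, in the worst case, among deterministic methods that evaluate the operator and its first derivative at one point per step.

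*Subject classifications.* 65J15, 47J07, 49M15. *Key words and phrases.* Newton method, constrained problems, loss of derivatives, optimal order.

## 1. Introduction

In this paper we determine how fast Newton's method converges for constrained problems in which the linearized equation cannot be solved boundedly.

Let $Q$ be an operator between normed linear spaces, let $M$ be a finite-dimensional subspace of its target, and let $\delta=(\delta_1,\dots,\delta_m)$ be functionals. The problem is

$$Q(x)\in M;\qquad\text{subject to }\delta(x)=0.\tag{1.1}$$

Tapia [14] defined Newton's method for (1.1) by means of a normalization that changes at every step. His main result [14, Proposition 3.3] is the local estimate $\|x_{n+1}-x_*\|\le K\|x_n-x_*\|^2$. It rests on a bounded inverse for the principal part of $Q'$. This is unavailable, for instance, when small divisors occur, and then each Newton step may be less smooth than the last.

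There are two established remedies. The first uses analytic data and gives up some width of analyticity at each step [8], [16], [4]. Bounemoura and Féjoz [2] carried this technique to functions whose $k$th derivatives are bounded by $w_k$, under a hypothesis that forces $\log w_k=o(k^2)$. The second remedy, due to Nash [12] and Moser [10], [11], smooths every step and gives superlinear convergence of an order less than two; see also [5], [7] and [1, Remark 2.8]. The refinements in [6], [1], [3] concern the regularity and size of the data needed for existence, rather than the order.

Our results involve two conditions on a nonnegative sequence:

$$\sum_{k\ge1}2^{-k}\log(1+w_k)<\infty,\tag{1.2}$$

$$\sum_{k\ge1}2^{-k}\log\log(3+w_k)<\infty.\tag{1.3}$$

Each is preserved by sums, products and shifts of the index. Assume the tame estimates of §2 near a solution, and measure smoothness in units of the loss.

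1. Tapia's iteration needs no modification if the tame constants and the norms of the initial error satisfy (1.2), which allows $\log w_k=2^k/k^2$. His inequality then holds locally with the norm replaced by a geometric mean of norms, and his theorem is the case of no loss. The condition on the initial error cannot be weakened (§3).

2. If smoothing operators are available, a smoothed method converges locally with an explicit order $\rho(\sigma)$ for smoothness $\sigma>1$. For integer $\sigma$ this is the positive root of $\rho^\sigma=\rho^{\sigma-1}+\dots+1$. The order is two if the tame constants, the smoothing constants and the norms of the initial error satisfy (1.3) (§4).

3. No deterministic method using the operator and its derivative at one point per step can guarantee a higher order, or guarantee order two under a weaker growth condition (§5).

In §6 the hypotheses are verified for quasi-periodic solutions of a differential equation. Sections 3 and 4 assume that a solution exists; §7 gives an existence version of the first result. To our knowledge, the two thresholds and the optimal order are new.

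## 2. Normalization of problem (1.1) in a scale of spaces

Let $X_s$ and $Y_s$, $s\ge0$, be decreasing families of real normed spaces, with $\|\cdot\|_s\le\|\cdot\|_t$ for $s\le t$. A norm equals $\infty$ outside its space, and $X_\infty=\bigcap X_s$. Let $M\subset Y_0$, and let $F=(Q,\delta)$ map an open subset of $X_1$ into $Z=Y_0\times\mathbb R^m$. For $g=(y,c)\in Z$ put

$$|g|_s=\inf_{\mu\in M}\|y-\mu\|_s+|c|.$$

Thus $x$ solves (1.1) exactly when $|F(x)|_0=0$.

As in [14], $T_x$ denotes a linear operator that differs from $Q'(x)$ by an operator with range in $M$. Put $D_xh=(T_xh,\delta'(x)h)$. We suppose given linear maps $L_x:Z\to X_0$ such that

$$L_x(M\times\{0\})=\{0\},\qquad L_xD_xh=h\quad(h\in X_1).\tag{2.1}$$

*Newton's method* is the iteration $x_{n+1}=N(x_n)$, where $N(x)=x-L_xF(x)$.

In Tapia's setting $\Gamma_x=T_x^{-1}$ exists, $\Phi:\mathbb R^m\to M$ is an isomorphism, and the matrix $A_x=\delta'(x)\Gamma_x\Phi$ is nonsingular. Then

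$$L_x(y,c)=\Gamma_x\bigl(y-\Phi A_x^{-1}(\delta'(x)\Gamma_xy-c)\bigr)\tag{2.2}$$

satisfies (2.1), and $L_xF(x)=\Gamma_xP_x(x)$ for his normalization $P_x$. So $N$ is exactly his iteration.

**DEFINITION 2.1.** Let $1\le\sigma\le\infty$. A solution $x_*$ is *$\sigma$-tame* if there are $r\in(0,1]$ and nondecreasing constants $C_s\ge1$ with the following property. For $x=x_*+e$ with $\|e\|_1<r$, the objects $F(x),D_x,L_x$ are defined, (2.1) holds, and

$$|F(x)-D_xe|_s\le C_s\|e\|_0\|e\|_{s+1},\tag{2.3}$$

$$\|L_xg\|_s\le C_s\bigl(|g|_s+\|e\|_{s+1}|g|_0\bigr)\qquad(g\in Z),\tag{2.4}$$

for every finite $s\in[0,\sigma-1]$ such that $e\in X_{s+1}$.

These are tame estimates of the kind used in Nash–Moser theory [5], centered at $x_*$ and indexed so that the total loss is one unit. High norms of $x_*$ are absorbed in $C_s$.

**PROPOSITION 2.2.** *Let the spaces and norms be independent of $s$. Suppose that near a solution $x_*$ the map $F$ is Fréchet differentiable, $T_x$ and $\delta'(x)$ are Lipschitz in $x$, and $\Gamma_x$ exists. If $\Gamma_{x_*}$ is bounded and $A_{x_*}$ is nonsingular, then $x_*$ is $\infty$-tame, with $C_s$ independent of $s$.*

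*Proof.* Near $x_*$ the operators $T_x$ are uniformly bounded below, so $\Gamma_x$ is uniformly bounded. The identity $\Gamma_x-\Gamma_{x_*}=\Gamma_x(T_{x_*}-T_x)\Gamma_{x_*}$ gives $A_x\to A_{x_*}$ as $x\to x_*$. Hence (2.2) is uniformly bounded. Since it vanishes on $M\times\{0\}$, this proves (2.4). Modulo $M\times\{0\}$, the map $F$ has the Lipschitz derivative $D_x$, and the mean value inequality gives (2.3). ∎

The announcement [14] states that the $\delta_i$ are of class $C^1$. We read this as including a Lipschitz derivative. Some such condition is needed, as the example $M=\mathbb R$, $Q(x)=x$, $\delta(x)=x+|x|^{3/2}$ shows.

**PROPOSITION 2.3.** *For $x$, $e$ and $s$ as in Definition 2.1,*

$$\|N(x)-x_*\|_s\le2C_s^2\,\|e\|_0\|e\|_{s+1}.\tag{2.5}$$

*Proof.* By (2.1), $N(x)-x_*=-L_x(F(x)-D_xe)$. Apply (2.4), then (2.3) with the indices $s$ and $0$, and use $\|e\|_1\le1$. ∎

## 3. Newton's method and local quadratic convergence

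Write $e_n=x_n-x_*$. We say that $x_n$ converges *with order $\rho$ in $X_s$* if $\limsup\|e_n\|_s^{1/\rho^n}<1$.

**DEFINITION 3.1.** The *gauge* of $e\in X_1$ is

$$[e]=\prod_{k\ge1}\|e\|_k^{\,2^{-k}}\in[0,\infty].$$

The gauge is homogeneous of degree one and satisfies $[e]\ge\|e\|_1$. It is finite exactly when the norms $\|e\|_k$ satisfy (1.2).

**THEOREM 3.2.** *Let $x_*$ be an $\infty$-tame solution of (1.1) whose constants $C_k$ satisfy (1.2). Put $K=\prod_{k\ge1}(2C_k^2)^{2^{-k}}$. If $q=K[x_0-x_*]<r$, then the Newton sequence is defined and*

$$[x_{n+1}-x_*]\le K\,[x_n-x_*]^2,\qquad n=0,1,2,\dots.\tag{3.1}$$

*Moreover $\limsup\|x_n-x_*\|_s^{1/2^n}\le q<1$ for every $s$.*

*Proof.* Suppose $K[e_n]\le q^{2^n}$. Since $K\ge1$, we have $\|e_n\|_1<r$, so $x_{n+1}$ is defined. By (2.5),

$$[e_{n+1}]\le\prod_{k\ge1}\bigl(2C_k^2\|e_n\|_1\|e_n\|_{k+1}\bigr)^{2^{-k}}=K\|e_n\|_1\prod_{k\ge2}\|e_n\|_k^{\,2^{1-k}}=K[e_n]^2.$$

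By induction, (3.1) and $K[e_n]\le q^{2^n}$ hold for all $n$.

Now fix an integer $k$. Applying (2.5) $n$ times and using $\|e_j\|_0\le q^{2^j}$, we get

$$\|e_n\|_k\le q^{2^n-1}\,\|e_0\|_{n+k}\prod_{j=k}^{n+k-1}2C_j^2.$$

By (1.2), $\log C_j$ and $\log(1+\|e_0\|_j)$ are $o(2^j)$. The factors after $q^{2^n-1}$ therefore have product at most $\exp(o(2^n))$. ∎

In the setting of Proposition 2.2 we have $[e]=\|e\|$, and Theorem 3.2 becomes [14, Proposition 3.3]. In general, if $\|e_0\|_k\le w_k$ for a fixed sequence satisfying (1.2), then $[e_0]\le\mathrm{const}\cdot\|e_0\|_1^{1/2}$. Only one norm of the initial error then has to be small.

The proof uses only integer indices, and it uses neither smoothing nor interpolation. Thus $\|\cdot\|_k$ may control $\lambda^k$ derivatives, and Gevrey functions still have finite gauge if $\lambda<2$. The same bound on $\lambda$ appears in the inverse function theorem of Łojasiewicz and Zehnder [9].

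Finiteness of the gauge cannot be relaxed. Let $X_s=Y_s$ consist of the real $2\pi$-periodic functions with $\|u\|_s=\sum_j\max(1,|j|)^s|\hat u_j|<\infty$. Take $m=0$, $M=\{0\}$ and

$$Q(u)(t)=u\bigl(t+u(0)\bigr).$$

**PROPOSITION 3.3.** *For this operator the solution $0$ is $\infty$-tame with $C_s=2$. Let $v\in X_\infty$ have $[v]=\infty$, and let $\eta>0$. There is an $x_0$ with $\|x_0\|_s\le\eta\|v\|_s$ for all $s$ whose Newton sequence either breaks down or is unbounded in $X_1$.*

*Proof.* We have $Q'(u)h=(h+h(0)u')(\cdot+u(0))$. Writing $\tilde g=g(\cdot-u(0))$, we find

$$L_ug=\tilde g-\frac{\tilde g(0)}{1+u'(0)}\,u',\qquad N(u)=\frac{u(0)}{1+u'(0)}\,u'.$$

Also $Q(u)-Q'(u)u=-u(0)\,u'(\cdot+u(0))$. Translations are isometries and $|u(0)|\le\|u\|_0$. Hence (2.3) and (2.4) hold with $r=1/2$ and $C_s=2$.

Take $x_0=\eta\sum_{j\ge1}|\hat v_j|(\cos jt+\sin jt)$. Then $\|x_0\|_s\le\eta\|v\|_s$ and

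$$w_k:=|x_0^{(k)}(0)|=\tfrac{\eta}{2}\bigl(\|v\|_k-|\hat v_0|\bigr).$$

Since $v$ is not constant, $w_k\ge c\|v\|_k$ for some $c>0$. Thus $\sum2^{-k}\log w_k=\infty$.

Suppose that all iterates are defined and $\|x_n\|_1\le B$. The formula for $N$ gives $x_n=p_nx_0^{(n)}$, with $p_0=1$ and $|p_{n+1}|\ge p_n^2w_n/(1+B)$. Therefore

$$2^{-n}\log|p_n|\ge\sum_{k<n}2^{-k-1}\log\frac{w_k}{1+B}\longrightarrow\infty.$$

This contradicts $B\ge|x_n(0)|=|p_n|w_n\ge|p_n|w_0$. ∎

## 4. Newton's method with smoothing

Suppose now that there are linear operators $J_\theta$ on $X_0$, $0<\theta\le1$, and nondecreasing constants $H_t\ge1$ such that

$$\|x-J_\theta x\|_{t-a}\le H_t\theta^a\|x\|_t,\qquad\|J_\theta x\|_t\le H_t\theta^{-a}\|x\|_{t-a}\tag{4.1}$$

for $0\le a\le1$ and all finite $t\in[a,\sigma]$. Fourier truncations are the standard example. In the setting of Proposition 2.2 one may take $J_\theta=I$.

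**DEFINITION 4.1.** The *smoothed Newton method* is

$$h_n=-L_{x_n}F(x_n),\qquad\theta_n=\|h_n\|_0,\qquad x_{n+1}=x_n+J_{\theta_n}h_n,\tag{4.2}$$

with $x_{n+1}=x_n$ if $h_n=0$.

Smoothing the Newton correction is Moser's device [10], and adapting the parameters to the current residual goes back to Jerome [7]. The rule (4.2) requires no knowledge of $\sigma$ or of any constant.

For $1<t<\infty$ write $t=k+a$, with $k\ge1$ an integer and $0<a\le1$. For a sequence $\lambda$ put

$$(\Sigma_t\lambda)_n=\lambda_{n-1}+\dots+\lambda_{n-k}+a\lambda_{n-k-1}.$$

Let $\rho(t)\in(1,2)$ be the root of

$$\rho^{-1}+\dots+\rho^{-k}+a\rho^{-k-1}=1.$$

The sequence $\rho(t)^n$ is fixed by $\Sigma_t$.

**PROPOSITION 4.2.** *Let $c>0$ and $\rho=\rho(t)$.*

(i) *If $\lambda_n\ge(\Sigma_t\lambda)_n-cn$ for large $n$ and $\lambda_n/n\to\infty$, then $\liminf\rho^{-n}\lambda_n>0$.*

(ii) *If $\lambda_n\le(\Sigma_t\lambda)_n+cn$ for large $n$, then $\limsup\rho^{-n}\lambda_n<\infty$.*

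*Proof.* For $\ell_n=2cn/(t-1)$ we have $(\Sigma_t\ell)_n-\ell_n=2cn-O(1)$. In case (i), the sequence $\mu=\lambda-\ell$ is eventually positive and eventually satisfies $\mu\ge\Sigma_t\mu$. In case (ii), the sequence $\mu=\lambda+\ell$ eventually satisfies $\mu\le\Sigma_t\mu$. Since $\Sigma_t$ has positive coefficients, in each case we may compare $\mu_n$ by induction with a positive multiple of $\rho^n$. ∎

**THEOREM 4.3.** *Let $x_*$ be a $\sigma$-tame solution of (1.1), where $1<\sigma\le\infty$, and assume (4.1). Fix $b\in(0,1]$ with $1+b\le\sigma$. There is an $\eta>0$ such that, whenever $e_0\in X_\sigma$ and $\|e_0\|_{1+b}\le\eta$, the sequence (4.2) is defined and the following hold.*

(i) *If $\sigma<\infty$, it converges to $x_*$ with order $\rho(\sigma)$ in every $X_s$ with $s<\sigma$.*

(ii) *If $\sigma=\infty$ and the sequences $C_k$, $H_k$, $\|e_0\|_k$ satisfy (1.3), it converges to $x_*$ with order two in every $X_s$.*

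*Proof.* Put $\varepsilon_n=\|e_n\|_0$ and $\lambda_n=-\log\varepsilon_n$. If some $e_n$ vanishes, the sequence stays at $x_*$, so we exclude this case.

*One step.* Suppose $\|e_n\|_1\le r_0:=r/(4C_0^2)$, and let $R=N(x_n)-x_*$. Then $h_n=R-e_n$, and $\|R\|_0\le\varepsilon_n/2$ by (2.5). Hence $\varepsilon_n/2\le\theta_n\le3\varepsilon_n/2<1$. Also

$$e_{n+1}=(I-J_{\theta_n})e_n+J_{\theta_n}R.$$

For finite $t\in[1,\sigma]$ and $0\le a\le1$, (4.1) and (2.5) give

$$\|e_{n+1}\|_{t-a}\le H_t\theta_n^a\|e_n\|_t+H_t\theta_n^{a-1}\|R\|_{t-1}\le B_t\,\varepsilon_n^a\|e_n\|_t,\tag{4.3}$$

where $B_t=8H_tC_{t-1}^2$.

*Convergence.* Put $B=B_{1+b}$, $\kappa=(2B)^{-1/b}$ and $\eta=\min(r_0,\kappa)/(2B^2)$. We claim that

$$\|e_n\|_{1+b}\le B^n\eta,\qquad\|e_n\|_1\le2^{1-n}B\eta,\qquad\varepsilon_n\le\kappa^n.$$

These hold for $n=0$, and the second implies $\|e_n\|_1\le r_0$. Assume them for $n$, and use (4.3) with $(t,a)=(1+b,0)$, $(1+b,b)$ and $(1,1)$. We get

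$$\|e_{n+1}\|_{1+b}\le B^{n+1}\eta,\qquad\|e_{n+1}\|_1\le B\eta(B\kappa^b)^n=2^{-n}B\eta,\qquad\varepsilon_{n+1}\le2^{-n}\kappa\,\varepsilon_n.$$

This proves the claim, so (4.3) holds for all $n$. It also shows that $\lambda_n>0$ and $\lambda_n/n\to\infty$.

*The order.* Let $t=k+a\le\sigma$ be decomposed as above, and let $n\ge k+1$. By (4.3),

$$\begin{aligned}\|e_{n-j}\|_j&\le B_t\,\varepsilon_{n-j-1}\|e_{n-j-1}\|_{j+1}\qquad(0\le j<k),\\ \|e_{n-k}\|_k&\le B_t\,\varepsilon_{n-k-1}^a\|e_{n-k-1}\|_t,\\ \|e_{n-k-1}\|_t&\le B_t^{\,n-k-1}\|e_0\|_t.\end{aligned}$$

Combining these gives

$$\lambda_n\ge(\Sigma_t\lambda)_n-(n+1)\log W_t,\qquad W_t=3+B_t+\|e_0\|_t.\tag{4.4}$$

By Proposition 4.2(i), the sequence converges with order $\rho(t)$ in $X_0$. Moreover (4.3) gives $\|e_{n+1}\|_{t-a'}\le B_t^{n+1}\|e_0\|_t\,\varepsilon_n^{a'}$ for every $a'\in(0,1]$. So any order greater than one attained in $X_0$ is attained in each $X_s$ with $s<\sigma$. This proves (i).

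*Order two.* In case (ii) we already know that $\lambda_n\ge\gamma(8/5)^n$ for some $\gamma>0$, since $\rho(2)>8/5$. For large $n$, let $t(n)$ be the largest integer $t\in[2,n]$ with $\log W_t\le(3/2)^n$. By (4.4),

$$(1+\beta_n)\lambda_n\ge\lambda_{n-1}+\dots+\lambda_{n-t(n)},\qquad\beta_n=\gamma^{-1}(n+1)(15/16)^n.$$

Hence the positive numbers $v_n=\min_{j\le n}2^{-j}\lambda_j$ satisfy

$$v_n\ge v_{n-1}\,\frac{1-2^{-t(n)}}{1+\beta_n}$$

for large $n$. If $t(n)=t$, then either $n=t$ or $(3/2)^n<\log W_{t+1}$. Therefore

$$\sum_n2^{-t(n)}\le\sum_{t\ge2}2^{-t}\Bigl(1+\frac{\log\log W_{t+1}}{\log(3/2)}\Bigr)<\infty$$

by (1.3). Since $\sum\beta_n<\infty$ as well, $\inf v_n>0$. This is order two in $X_0$, and hence in every $X_s$. ∎

Estimating $\|e_n\|_1$ by interpolation between $X_0$ and $X_\sigma$ leads only to the order $2-1/\sigma$. For $\sigma=2,3,4$ that is $1.5$, $1.667$, $1.75$, whereas $\rho(\sigma)\approx1.618$, $1.839$, $1.928$. For integer $\sigma$ one has $2-\rho=\rho^{-\sigma}$, so the order approaches two exponentially fast.

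## 5. Optimality among methods that use first derivatives

In this section $m=0$ and $M=\{0\}$. The space $X_s=Y_s$ consists of the sequences $x=(x^0,x^1,\dots)$ of *blocks* $x^i\in\ell^2$ with

$$\|x\|_s^2=\sum_{i\ge0}4^{is}\|x^i\|^2<\infty.$$

By dyadic Fourier decomposition this is a copy of the Sobolev scale $H^s(\mathbb R)$. The projection onto the blocks with $2^i\le1/\theta$ satisfies (4.1) with $H_t=1$. Inner products are taken in $X_0$.

**DEFINITION 5.1.** A *method* is any deterministic rule that starts at $x_0=0$ and chooses $x_{n+1}\in X_1$ as a function of $Q(x_j)$, $Q'(x_j)$ and, where it is defined, $L_{x_j}$, for $0\le j\le n$.

Memory and computation are unrestricted.

**THEOREM 5.2.** *Let a method and $\eta>0$ be given. In each of the following cases there is a quadratic operator $Q:X_1\to X_0$ with a $\sigma$-tame zero $x_*$, with $r=1/4$ and $C_s=2+2\|x_*\|_{s+1}$, that has the stated properties.*

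(i) *Given $1<\sigma<\infty$: $\ \|x_*\|_\sigma\le\eta$ and $\liminf\|x_n-x_*\|_0^{1/\rho(\sigma)^n}>0$.*

(ii) *Given $\sigma=\infty$ and $v\in X_\infty$ whose norms $\|v\|_k$ violate (1.3): $\ \|x_*\|_k\le\eta\|v\|_k$ for all integers $k\ge0$, and $\liminf\|x_n-x_*\|_0^{1/2^n}\ge1$.*

Thus the method has no order above $\rho(\sigma)$ in case (i), and it does not have order two in case (ii). The proof chooses new directions orthogonal to all earlier queries, a technique of Nemirovski and Yudin [13].

*Proof. The operator.* Let $\zeta_i\ge0$ be numbers with $\zeta_0>0$ and $\sum4^i\zeta_i^2\le1/64$, to be chosen later. Define

$$z_{i,0}=\zeta_i,\qquad\varepsilon_l=\Bigl(\sum_iz_{i,l}^2\Bigr)^{1/2},\qquad z_{i,l+1}=\tfrac14\min(1,2^i\varepsilon_l)\,z_{i,l}.$$

The numbers $\varepsilon_l$ are positive, decreasing and less than one. Put $\beta_{i,l}=0$ if $\zeta_i=0$, and otherwise

$$\beta_{i,l}=\frac{\sum_{j>l}z_{i,j}^2}{z_{i,l}\,z_{i,l+1}}\le\frac{2z_{i,l+1}}{z_{i,l}}\le2^{i-1}\varepsilon_l.$$

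Let $u_{i,0},u_{i,1},\dots$ be orthonormal vectors in block $i$, also to be chosen. The vectors $w_l=\varepsilon_l^{-1}\sum_iz_{i,l}u_{i,l}$ are orthonormal. Set

$$x_*=\sum_l\varepsilon_lw_l,\qquad\Lambda(x,y)=\sum_{i,l}\frac{\beta_{i,l}}{\varepsilon_l}\langle x,w_l\rangle\bigl(\langle y,u_{i,l+1}\rangle u_{i,l}-\langle y,u_{i,l}\rangle u_{i,l+1}\bigr).$$

Then $\|x_*\|_s\le2(\sum4^{is}\zeta_i^2)^{1/2}$, and in particular $\|x_*\|_1\le1/4$.

On block $i$, the operator $\Lambda(x,\cdot)$ is a weighted shift minus its adjoint, with weights of modulus at most $2^{i-1}\|x\|_0$. So it is skew-symmetric on each block, and

$$\|\Lambda(x,y)\|_s\le\|x\|_0\|y\|_{s+1}.\tag{5.1}$$

Define $Q(x)=x+\Lambda(x,x)-y_0$, where $y_0=x_*+\Lambda(x_*,x_*)$. For $l\ge1$, the coefficient of $u_{i,l}$ in $y_0$ is

$$z_{i,l}+\beta_{i,l}z_{i,l+1}-\beta_{i,l-1}z_{i,l-1}=0.$$

Thus $y_0$ involves only the vectors $u_{i,0}$.

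*Tameness.* We have $Q'(x)h=h+\Lambda(x,h)+\Lambda(h,x)$. For $e=x-x_*$ this gives $Q(x)-Q'(x)e=-\Lambda(e,e)$, so (2.3) follows from (5.1).

By skew-symmetry, the blockwise inverse $G$ of $I+\Lambda(x,\cdot)$ has norm at most one on every $X_s$. For $\|x\|_1\le1/2$, let $L_xg$ be the fixed point in $X_0$ of the contraction $h\mapsto G(g-\Lambda(h,x))$. Then (2.1) holds and $\|L_xg\|_0\le2\|g\|_0$. By (5.1),

$$\|L_xg\|_s\le\|g\|_s+2\|g\|_0\|x\|_{s+1}.$$

This gives (2.4) with the stated constants.

*Choice of directions.* Suppose that $x_0,\dots,x_n$ and the $u_{i,l}$ with $l<n$ are known. Choose a unit vector $u_{i,n}$ in block $i$ orthogonal to all of them. Answer the query at $x_n$ using only the terms of $\Lambda$ with $l<n$. The method then produces $x_{n+1}$.

When the construction is complete, $x_n$ is orthogonal to every $u_{i,l}$ with $l\ge n$. The omitted terms of $\Lambda$ therefore vanish if either argument is $x_n$, so all answers are correct for the final operator. Furthermore

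$$\|x_n-x_*\|_0\ge|\langle x_n-x_*,w_n\rangle|=\varepsilon_n.$$

*Lower bounds for $\varepsilon_n$.* Put $\lambda_n=-\log\varepsilon_n$ and $S_n=\sum_{j<n}\lambda_j$. From $\varepsilon_n\ge z_{0,n}=4^{-n}\zeta_0\,\varepsilon_0\cdots\varepsilon_{n-1}$ we obtain

$$d_n:=S_n-\lambda_n+n\log8-\log\zeta_0\ge0.$$

Now $S_{n+1}=2S_n-d_n+n\log8-\log\zeta_0$ and $S_n\ge0$. Dividing by $2^{n+1}$ and summing, we see that

$$\sum_n2^{-n}d_n<\infty,\qquad\lim2^{-n}\lambda_n=\lim2^{-n}S_n=:\ell\in[0,\infty).\tag{5.2}$$

Next, for $p<n$ let $i$ be the integer with $2^{-i}\le\varepsilon_p<2^{1-i}$. Then

$$\varepsilon_n\ge z_{i,n}\ge4^{-n}\zeta_i\prod_{j=p+1}^{n-1}\frac{\varepsilon_j}{\varepsilon_p}.\tag{5.3}$$

*Case* (i). Take $\zeta_i=\eta'2^{-i\sigma}/(i+1)$, with $\eta'>0$ small enough to meet the size requirements. Write $\sigma=k+a$ as in §4, and use (5.3) with $p=n-k-1$:

$$\varepsilon_n\ge\frac{\eta'2^{-\sigma}4^{-n}}{i+1}\,\varepsilon_{n-1}\cdots\varepsilon_{n-k}\,\varepsilon_{n-k-1}^a.$$

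By (5.2), $\log(i+1)=O(n)$. Thus $\lambda_n\le(\Sigma_\sigma\lambda)_n+O(n)$, and Proposition 4.2(ii) proves (i).

*Case* (ii). Put $W_k=\|v\|_k$ and $\nu_k=\log(W_{k+1}/W_k)\ge0$. The sequence $\nu_k$ is nondecreasing by the Cauchy–Schwarz inequality. It is unbounded because (1.3) fails. Take

$$\zeta_i=\eta'2^{-i}\inf_{k\ge0}W_k2^{-ik},$$

the infimum being over integers. Then $\|x_*\|_k\le4\eta'W_k$, and we take $\eta'$ small. If $i\log2\le\nu_k$, the infimum is attained at an index at most $k$, so that $\zeta_i\ge\zeta_02^{-i(k+1)}$.

We must show that $\ell=0$. Otherwise there are $\gamma,\gamma'>0$ such that $\gamma2^p\le\lambda_p$ and $\lambda_p+\log2\le\gamma'2^p$ for all $p\ge0$. Let $k(p)$ be the least $k$ with $\nu_k\ge\gamma'2^p$, and put $n=n(p)=p+k(p)+2$. The index $i$ in (5.3) satisfies $i\log2\le\nu_{k(p)}$. Hence

$$\varepsilon_n\ge\zeta_0\,8^{-n}\varepsilon_{p+1}\cdots\varepsilon_{n-1},$$

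which says that $d_{n(p)}\ge S_{p+1}\ge\gamma2^p$. Since $n(p)$ is strictly increasing, (5.2) yields $\sum_p2^{-k(p)}<\infty$.

Let $P_k$ be the number of $p\ge0$ with $k(p)\le k$. Then

$$\sum_{k\ge0}2^{-k}P_k=2\sum_p2^{-k(p)}<\infty,\qquad\nu_k<\gamma'2^{P_k}.$$

Consequently $\log W_k\le\log W_0+k\gamma'2^{P_k}$, and $W_k$ satisfies (1.3). This is a contradiction. ∎

## 6. Application to ordinary differential equations

Let $\omega\in\mathbb R^d$ satisfy $|\omega\cdot j|\ge\gamma|j|^{-\tau}$ for $0\ne j\in\mathbb Z^d$, where $\gamma>0$ and $\tau\ge1$. We seek a constant $\mu$ and a quasi-periodic solution $y(t)=u(\omega t)$, with prescribed mean $\alpha$, of

$$y'=\mu+f(\omega t,y).$$

Write $\partial=\omega\cdot\nabla$, and let $\langle\cdot\rangle$ denote the mean over the torus. The problem has the form (1.1), with $M$ the constant functions:

$$Q(u)=\partial u-f(\cdot,u)\in M;\qquad\langle u\rangle-\alpha=0.\tag{6.1}$$

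Newton's method for (6.1) is quasi-linearization. If $\langle f_y(\cdot,u)\rangle=0$, the computation below shows that $Q'(u)$ is conjugate to $\partial$, whose eigenvalues accumulate at zero when $d\ge2$.

Put $\|u\|_{(p)}=\sum_j(1+|j|)^p|\hat u_j|$. Give $X_s$ the norm $\|\cdot\|_{(2\tau s)}$ and $Y_s$ the norm $\|\cdot\|_{(2\tau s+\tau)}$. Assume that $f(\xi,y)=\sum_lf_l(\xi)E_l(y)$ is a finite sum, with $E_l$ real entire functions.

**PROPOSITION 6.1.** *Let $1\le\sigma\le\infty$ and $f_l\in X_\sigma$. Every solution $u_*\in X_\sigma$ of (6.1) is $\sigma$-tame, with $r=1$ and*

$$C_s=(s+2)^{c(s+1)}\Bigl(1+\|u_*\|_{s+1}+\sum_l\|f_l\|_{s+1}\Bigr),$$

*where the norms are those of $X_{s+1}$ and $c$ does not depend on $s$.*

*Proof.* Let $u=u_*+e$ with $\|e\|_1<1$. The sign $\lesssim$ hides a factor $(p+2)^{c(p+1)}$, with $c$ independent of $p$ and $u$. Put $V_p=1+\|u_*\|_{(p)}+\sum\|f_l\|_{(p)}$.

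From $1+|j_1+\dots+j_n|\le n\max_i(1+|j_i|)$ we get

$$\|vw\|_{(p)}\lesssim\|v\|_{(p)}\|w\|_{(0)}+\|v\|_{(0)}\|w\|_{(p)},\qquad\|v^n\|_{(p)}\le n^{p+1}\|v\|_{(p)}\|v\|_{(0)}^{n-1}.$$

Since $n^{p+1}\le(p+1)^{p+1}\exp n$, an entire function $E$ satisfies $\|E(v)\|_{(p)}\lesssim1+\|v\|_{(p)}$ as long as $\|v\|_{(0)}$ is bounded.

Modulo constants,

$$Q(u)-Q'(u)e=e^2\int_0^1t\,f_{yy}(\cdot,u_*+te)\,dt.$$

The $(p)$-norm of the right side is $\lesssim V_p\|e\|_{(0)}\|e\|_{(p)}$. As the constraint is affine, (2.3) follows.

To define $L_u(y,\beta)=h$, we solve

$$\partial h-ah=y+\mu,\qquad\langle h\rangle=\beta,\qquad\text{where }a=f_y(\cdot,u),$$

for $h$ and the constant $\mu$. Write $a=\bar a+\partial\phi$, with $\bar a=\langle a\rangle$ and $\langle\phi\rangle=0$, and put $\psi=\exp\phi$. By the condition on $\omega$,

$$\|\phi\|_{(p)}+\|\psi^{\pm1}\|_{(p)}\lesssim V_{p+\tau}+\|e\|_{(p+\tau)}.$$

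In particular these norms are uniformly bounded for $p=\tau$.

Let $G$ annihilate constants and multiply the $j$th Fourier coefficient by $(i\omega\cdot j-\bar a)^{-1}$ for $j\ne0$. Then $\|Gv\|_{(p)}\le\gamma^{-1}\|v\|_{(p+\tau)}$. The substitution $h=\psi w$ gives $(\partial-\bar a)w=\psi^{-1}(y+\mu)$. Hence $w=\bar w+G(\psi^{-1}(y+\mu))$, where the numbers $\bar w$ and $\mu$ satisfy

$$\begin{aligned}\bar a\,\bar w+\langle\psi^{-1}\rangle\mu&=-\langle\psi^{-1}y\rangle,\\ \langle\psi\rangle\bar w+\langle\psi\,G(\psi^{-1})\rangle\mu&=\beta-\langle\psi\,G(\psi^{-1}y)\rangle.\end{aligned}$$

The coefficients of this system are uniformly bounded. Its determinant is $-\langle\psi\,\Pi(\psi^{-1})\rangle$, where $\Pi v=\langle v\rangle-\bar aGv$. If $\bar a=0$, then $\Pi$ is the mean. Otherwise, comparison of Fourier coefficients shows that

$$\Pi v(\xi)=\int_0^\infty\exp(-t)\,v(\xi+t\omega/\bar a)\,dt.$$

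In both cases $\Pi$ is an average. So the determinant has modulus at least $\min\psi/\max\psi\ge\exp(-2\|\phi\|_{(0)})$.

It follows that $L_u$ is well defined and satisfies (2.1), and that $|\bar w|+|\mu|\lesssim\|y\|_{(\tau)}+|\beta|$. The product estimate now gives

$$\|h\|_{(p)}\lesssim\|y\|_{(p+\tau)}+\bigl(V_{p+2\tau}+\|e\|_{(p+2\tau)}\bigr)\bigl(\|y\|_{(\tau)}+|\beta|\bigr).$$

Replacing $y$ by $y-\langle y\rangle$ does not change $h$. Doing so and taking $p=2\tau s$, we obtain (2.4). ∎

Theorem 3.2 therefore applies if the $(p)$-norms of $u_*$ and of the $f_l$ are at most $\exp(O(2^{\kappa p}))$ for some $\kappa<1/(2\tau)$. Under finite smoothness $\sigma>1$, Theorem 4.3(i) applies with Fourier truncation. In neither case does $f$ have to be small.

## 7. An extension of the theory to the existence of solutions

Condition (1.2) also suffices for Newton's method to construct a solution, again without smoothing or interpolation.

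Let the $X_k$ be Banach spaces. Let $F$ be continuous from the ball $\|x-x_0\|_1<r$ of $X_1$ into $Z$, where $r\le1$, and let $U$ be the intersection of this ball with $x_0+X_\infty$. Let $C_k\ge1$ be nondecreasing. For $x,x+h\in U$ and integers $k\ge0$, assume that

$$\begin{aligned}|F(x+h)-F(x)-D_xh|_k&\le C_k\|h\|_0\bigl(\|h\|_{k+1}+\|x-x_0\|_{k+1}\|h\|_1\bigr),\\ \|L_xg\|_k&\le C_k\bigl(|g|_k+\|x-x_0\|_{k+1}|g|_0\bigr).\end{aligned}\tag{7.1}$$

In place of (2.1), assume that $D_xL_xg-g\in M\times\{0\}$ whenever all $|g|_k$ are finite.

**THEOREM 7.1.** *Under these assumptions, let $C_k$ and a sequence $V_k\ge1$ satisfy (1.2). There is an $\eta>0$, depending only on $r$ and these sequences, with the following property. If $|F(x_0)|_k\le\eta V_k$ for all $k\ge1$, then Newton's method converges to a solution of (1.1), with order two in every $X_k$.*

*Proof.* Put $G_1=1$, $G_{k+1}=6C_k^2G_k$, and

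$$\log W_k=\sum_{j=1}^k(k-j+1)\log(C_jV_jG_j).$$

The sequence $W_k$ is logarithmically convex, and $W_k\ge C_kV_kG_k\ge1$. Interchanging sums and using (1.2), we see that $\Omega=\prod_{k\ge1}W_k^{2^{-k}}$ is finite.

Set $\eta=r/(3\Omega^3)$, $p_0=\eta$ and $p_{n+1}=p_n^2W_{n+1}$. Then

$$p_n\le(\eta\Omega)^{2^n},\qquad\sum_{n\ge0}p_nW_{n+1}\le\sum_{n\ge0}(\eta\Omega^3)^{2^n}\le r/2.\tag{7.2}$$

We claim that the corrections $h_n=-L_{x_n}F(x_n)$ satisfy

$$\|h_n\|_k\le p_nW_{n+k}/G_k\qquad(k\ge1).\tag{7.3}$$

For $n=0$ this follows from (7.1). Assume it up to $n$, and put $R_k=\sum_{j\le n}\|h_j\|_k$. By (7.2), $R_1\le r/2$, so $x_{n+1}\in U$. Since $F(x_n)+D_{x_n}h_n\in M\times\{0\}$, the first estimate in (7.1) gives

$$|F(x_{n+1})|_k\le C_k\|h_n\|_1\bigl(\|h_n\|_{k+1}+R_{k+1}\|h_n\|_1\bigr).$$

In particular $|F(x_{n+1})|_0\le2C_0\|h_n\|_1^2$. The second estimate in (7.1) then gives

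$$\|h_{n+1}\|_k\le3C_k^2\|h_n\|_1\bigl(\|h_n\|_{k+1}+R_{k+1}\|h_n\|_1\bigr).$$

By logarithmic convexity, $W_{j+k+1}W_{n+1}\le W_{j+1}W_{n+k+1}$ for $j\le n$. Together with (7.2) and (7.3), this yields $R_{k+1}\|h_n\|_1\le p_nW_{n+k+1}/G_{k+1}$. Hence

$$\|h_{n+1}\|_k\le\frac{6C_k^2\,p_n^2W_{n+1}W_{n+k+1}}{G_{k+1}}=\frac{p_{n+1}W_{n+k+1}}{G_k},$$

which proves (7.3).

For fixed $k$ we have $\log W_{n+k}=o(2^n)$, so $\limsup\|h_n\|_k^{1/2^n}\le\eta\Omega<1$. Thus $\sum h_n$ converges with order two in every $X_k$. The limit $x_*$ of the iterates lies in the ball, and $|F(x_n)|_0\to0$. By continuity, $x_*$ solves (1.1). ∎
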